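# The variance explained by conditional functional principal components: minimax rates without an eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately one can estimate the variance explained by a fixed number of conditional functional principal components, and their gain over ordinary components, when eigenvalues may coincide. The curves are bounded and entirely observed, and the covariate has a density bounded above and below on $[0,1]^d$. The conditional covariance is $\alpha$-Hölder and the conditional mean is $\alpha/2$-Hölder. With $\kappa=\alpha/(2\alpha+d)$, the minimax rate is exactly $n^{-\kappa}(\log n)^{\kappa-1}$ if $\alpha>d/2$, and it is $n^{-\kappa}(\log n)^{-(2+\kappa)/3+o(1)}$ if $\alpha\le d/2$. The first rate holds for every $\alpha$ when the last retained eigenvalue is bounded away from zero. A special case gives the exact rate for the $L^1$ norm of a Hölder regression function with bounded responses. It is faster than the familiar $(n\log n)^{-\kappa}$.

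**Keywords:** approximate degree, conditional covariance operator, eigenvalue crossing, entire functions, Karhunen-Loève expansion, non-smooth functional.

## 1 Introduction

Functional principal components analysis (FPCA) summarizes a random curve $Y$ by its mean and the leading eigenfunctions of its covariance operator. Cardot (2007) let all of these depend on a covariate $X$. Given $X=x$, the best affine approximation of dimension $q$ is

$$\widetilde Y_q(x)=\mu(x)+\sum_{j=1}^q\langle Y-\mu(x),v_j(x)\rangle\, v_j(x),\tag{1}$$

where $\mu(x)$ is the conditional mean and $(\lambda_j(x),v_j(x))$ are the eigenelements of the conditional covariance operator $\Gamma^x$. The value of this refinement lies in the variance that it explains and the reconstruction error that it saves. Cardot assessed it, for egg laying curves, by estimated eigenvalues and cross-validation scores. We ask how accurately these two quantities can be known.

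For a real covariate, Cardot's bound on the eigenvalues is of order $(\log n/n)^\kappa$ when the first two conditional moments are $\alpha$-Hölder, $\alpha\le1$. Later work treats sparse designs (Jiang & Wang, 2010), high dimensions (Hu & Yao, 2021) and minimax rates without covariates (Bourarach *et al.*, 2026; Yan & Yao, 2026). Spectral functionals can often be estimated at a parametric rate when they are smooth, as happens for separated eigenvalues (Aït-Sahalia & Xiu, 2019; Koltchinskii, 2021). Eigenvalues that move with $x$ may, however, meet. The explained variance remains well defined at such points, but is not differentiable.

Already for diagonal matrices of size two, the problem contains that of estimating an $L^1$ norm. In the white noise model with $d=1$, Lepski *et al.* (1999) obtained the upper bound $(n\log n)^{-\kappa}$ on Hölder balls, with a logarithmic gap to their lower bound. Han *et al.* (2020) showed that this upper bound is exact on Besov balls $B^\alpha_{p,\infty}$ with $p<\infty$. We know of no exact rate for Hölder balls, nor for conditional eigenvalues that may coincide.

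We find that the minimax rate is $(\log n/n)^\kappa$ divided by $\log n$, with no spectral assumption, as soon as $\alpha>d/2$. Below this threshold the rate changes, because many small eigenvalues can compete for the $q$th place.

Our estimator combines three devices:

- An eigenvalue is approximated by an entire function of the operator.
- Complex resampling weights make the estimation of entire functions exactly unbiased.
- Scales finer than the bandwidth are recovered by extrapolation, with a degree that decreases with the scale.

Several ingredients have antecedents. The duality between approximation and moment matching comes from Lepski *et al.* (1999) and Cai & Low (2011). Imaginary perturbations were used for normal means by Stefanski (1989), and searching with unreliable comparisons is classical (Feige *et al.*, 1994). The counting polynomials come from the theory of approximate degree (Nisan & Szegedy, 1994; Sherstov, 2020). Lemma 4 is a continuous counterpart of the $k$-distinctness bound of Bun *et al.* (2020), and borrows their idea of composing with the OR function.

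Section 2 describes the estimator and Section 3 states the rates. Section 4 discusses their limitations. All proofs are in the appendix.

## 2 Estimating the explained variance

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times H$, where $H=L^2[0,1]$. For a self-adjoint operator $A$, we write $\|A\|_2$ and $\|A\|_\infty$ for the Hilbert-Schmidt and operator norms, and $\|A\|_{(M)}$ for the sum of the $M$ largest singular values. Its $j$th largest eigenvalue, in the min-max sense, is $\lambda_j(A)$.

### 2.1 Explained variance and gain

The variance explained by the conditional components is

$$\Theta_q=\sum_{j=1}^q\mathbb E\,\lambda_j(X).$$

Let $\widetilde Y_q$ be the ordinary Karhunen-Loève approximation and $\Gamma$ the overall covariance operator. The gain from conditioning is

$$\begin{aligned}\Delta_q&=\mathbb E\|Y-\widetilde Y_q\|^2-\mathbb E\|Y-\widetilde Y_q(X)\|^2\\&=\sum_{j>q}\lambda_j(\Gamma)-\mathbb E\|Y-\mu(X)\|^2+\Theta_q .\end{aligned}\tag{2}$$

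### 2.2 Pilot estimators

Put $\rho=n^{-\kappa}$ and $K=\lceil c_0\log n\rceil$, where $c_0$ is a small constant. We split the sample into four equal parts.

The first part provides piecewise polynomial least squares estimators on dyadic cubes. One half of it gives $\widehat\mu$, on cubes of side of order $(\log n/n)^{1/(\alpha+d)}$, and $\widehat\mu$ is then projected on the unit ball. With $U=Y-\widehat\mu(X)$, the other half gives $\widehat\Gamma^x$ by regressing $U\otimes U$ on cubes of side of order $(\log n/n)^{1/(2\alpha+d)}$. The polynomials have degree less than $\alpha$.

All further bandwidths satisfy $\rho K^{-2}\le h^\alpha\le\rho K$. Fix $x$, and let $Q=Q_h$ be the dyadic cube containing $x$ with side in $(h/2,h]$. Let $\phi_Q$ list the monomials of degree less than $\alpha$ in the rescaled coordinates of $Q$. Let $\widehat\Sigma_Q$ be the empirical version, on the first part, of $\Sigma_Q=|Q|^{-1}\mathbb E[\phi_Q\phi_Q^\top1_Q(X)]$. The local polynomial weight is

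$$w_h(y)=|Q|^{-1}\phi_Q(x)^\top\widehat\Sigma_Q^{-1}\phi_Q(y)1_Q(y).$$

Fix also $j\le q$ and put $\ell=\max\{\lambda_j(\widehat\Gamma^x),K^{-2/\kappa}\}$. A spectral projector $\Pi$ of $\widehat\Gamma^x$ and a noise level $\tau$ are chosen as follows.

| Case | $\lambda_j(\widehat\Gamma^x)$ | Spectrum kept by $\Pi$ | $\tau$ |
|---|---|---|---|
| A | at least $K^{-4/3}$ | $[\ell/2,2\ell]$ | $\ell$ |
| B | in $[K^{-2/\kappa},K^{-4/3})$ | $[\ell/2,2\ell]$ | $K^{-4/3}$ |
| C | less than $K^{-2/\kappa}$ | $(-\infty,2\ell]$ | $\ell$ |

Let $j'\ge1$ be $j$ minus the number of eigenvalues of $\widehat\Gamma^x$ above $2\ell$. On the range of $\Pi$, define

$$\widehat A=\Pi\widehat\Gamma^x\Pi,\qquad V=\Pi U\otimes\Pi U-\widehat A,\qquad A_h=\widehat A+\mathbb E[w_h(X)V],$$

where the expectation is conditional on the first part. We also put $\sigma_h^2=\tau/(nh^d)$.

### 2.3 Complex resampling weights

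From the second and third parts we retain independent Poisson numbers of observations, each with mean $n_0=n/8$. Let $\xi_i=2e^{\mathrm i\vartheta_i}$, where the angles are independent with density $(1+\cos\vartheta)/(2\pi)$. Then $\mathbb E\xi=1$ and $\mathbb E\xi^k=0$ for $k\ge2$. For a weight function $w$, set

$$\widetilde A(w)=\widehat A+\frac1{n_0}\sum_{\text{part 2}}w(X_i)V_i,\qquad A^*(w)=\widehat A+\frac1{n_0}\sum_{\text{part 3}}\xi_iw(X_i)V_i .$$

The point of the $\xi_i$ is that $\mathbb E\,G(A^*(w))=G(\mathbb EA^*(w))$ for entire functions $G$ of exponential type.

### 2.4 Going below the bandwidth

Let $G$ be an entire function of $S$ symmetric matrices. Take bandwidths $h_1,\dots,h_S$ with $h_S^\alpha=\rho(\tau K)^\kappa$, so that $h_S^\alpha=\sqrt K\sigma_{h_S}$. Put $g_\nu=2^{-\nu}h_S$, and let $J=O(\log K)$ be the first index with $g_J^\alpha\le\rho/K$. For $z\in\mathbb C^J$ and a large constant $C_1$, define

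$$w^z=w_{g_0}+\sum_{\nu=1}^Jz_\nu(w_{g_\nu}-w_{g_{\nu-1}}),\qquad k_\nu=\lceil C_1K2^{-\nu\alpha}+2K^{9/10}\rceil .$$

With $dz$ the uniform probability on the torus $\{|z_\nu|=2^{-\nu d},\ \nu\le J\}$, we compute

$$\widehat G=\operatorname{Re}\int G\big(A^*(w_{h_1}),\dots,A^*(w_{h_{S-1}}),A^*(w^z)\big)\prod_{\nu=1}^J\Big(\sum_{0\le k<k_\nu}z_\nu^{-k}\Big)dz.\tag{3}$$

The small radii damp the noise of the fine scales, and the last factor extrapolates to $z=(1,\dots,1)$.

In cases A and B, our estimator $\widehat\lambda_j(x)$ is a pilot value plus $\widehat G$, for a function $G$ built in the appendix. In case C it is a plug-in value. Finally, $\widehat\Theta_q$ is the average of $\sum_{j\le q}\widehat\lambda_j(X_i)$ over the fourth part, truncated to $[0,1]$. It is set to zero if any step is undefined.

## 3 Minimax rates

We fix $d$, $q$, $\alpha>0$, $L>0$ and $0<c_1\le1\le c_2$. A function is called $s$-Hölder if its derivatives of orders $1,\dots,k=\lceil s\rceil-1$ are bounded by $L$, and those of order $k$ are Hölder with exponent $s-k$ and constant $L$. Let $\mathcal P$ be the set of laws such that

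(H.1) $\|Y\|\le1$.

(H.2) $X$ has a density on $[0,1]^d$ with values in $[c_1,c_2]$.

(H.3) $x\mapsto\Gamma^x$ is $\alpha$-Hölder for $\|\cdot\|_2$, and $x\mapsto\mu(x)$ is $\alpha/2$-Hölder in $H$.

Up to scaling, these conditions follow from those of Theorem 1 of Cardot (2007), with $\alpha$ the smaller of his two exponents. Nothing is required of the eigenvalues. For fixed $0<\lambda_*\le1/(4q)$, let $\mathcal P_*\subset\mathcal P$ be the subset on which $\inf_x\lambda_q(x)\ge\lambda_*$. Ties remain allowed in $\mathcal P_*$. The minimax risk over a class $\mathcal Q$ is

$$\mathcal R_n(\mathcal Q)=\inf_{\widehat\Theta}\sup_{\mathcal Q}\mathbb E|\widehat\Theta-\Theta_q|.$$

**Theorem 1** *Let $\kappa=\alpha/(2\alpha+d)$. If $\alpha>d/2$, then*

$$\mathcal R_n(\mathcal P)\asymp\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\kappa}.$$

*For every $\alpha>0$, the risk $\mathcal R_n(\mathcal P_*)$ has this same order. Both statements also hold for estimating $\Delta_q$.*

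The next result shows that the threshold $d/2$ cannot be lowered.

**Theorem 2** *If $\alpha\le d/2$, then for every $\delta>0$ and all large $n$,*

$$n^{-\kappa}(\log n)^{-(2+\kappa)/3-\delta}\le\mathcal R_n(\mathcal P)\le n^{-\kappa}(\log n)^{-(2+\kappa)/3+\delta}.$$

*The same bounds hold for estimating $\Delta_q$.*

For $\alpha<d/2$ we have $(2+\kappa)/3<1-\kappa$, so this rate is strictly slower than that of Theorem 1. The laws used for the lower bound have about $(\log n)^{4/3}$ nearly equal eigenvalues.

**Corollary 1** *Let $X$ satisfy (H.2), and let $Z\in[-1,1]$ have an $\alpha$-Hölder regression function $m$, for any $\alpha>0$. The minimax risk for estimating $\mathbb E|m(X)|$ has exact order $n^{-\kappa}(\log n)^{\kappa-1}$.*

The optimal reconstruction error can be estimated more accurately than it can be attained, as a standard argument shows.

**Proposition 1** *For any fitted family of $q$-dimensional affine subspaces indexed by $x$, there is a law in $\mathcal P_*$ under which the expected squared reconstruction error exceeds that of (1) by at least $cn^{-\kappa}$, for $n$ large. The constant $c>0$ does not depend on the fit or on $n$.*

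A hold-out score is unbiased for the error of the fit that it evaluates. As an estimator of the error of (1), it therefore cannot reach the rates above.

## 4 Concluding remarks

For a real covariate and Lipschitz conditional moments, the gain from conditioning can be estimated to order $n^{-1/3}(\log n)^{-2/3}$ and no better. Thus averaging over the covariate brings only a logarithmic improvement when eigenvalues may meet.

Our estimator serves to identify this limit. It uses $\alpha$ and the constants of the class, and we make no claim about its practical behavior. The factor $(\log n)^{o(1)}$ in Theorem 2 is not determined. Adaptation, a growing number of components and discretely sampled curves are not treated.

## Appendix: Proofs

Throughout, $n$ is large. The constants $c,C>0$ do not depend on $n$, $x$, the law or $c_0$, which is chosen last. Besides the Weyl and Hoffman-Wielandt inequalities and classical polynomial approximation (DeVore & Lorentz, 1993), we use three facts.

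**(F1)** An entire function $f$ of exponential type at most $T$, bounded by $\Lambda$ on $\mathbb R$, satisfies $|f(z)|\le\Lambda e^{T|\operatorname{Im}z|}$, and $|f'|\le T\Lambda$ on $\mathbb R$ (Boas, 1954).

**(F2)** Let $\zeta_i$ be centered i.i.d. vectors of seminorm at most $b$, and let $W$ be the seminorm of their sum. Suppose that $\sum\mathbb Ef(\zeta_i)^2\le v$ for all $f$ in the dual unit ball. Then $P(W>2\mathbb EW+\sqrt{2vt}+2bt)\le e^{-t}$ (Bousquet, 2002).

**(F3)** Let $\zeta_i$ be independent centered self-adjoint operators with $\|\zeta_i\|_\infty\le b$. Suppose that $\sum\mathbb E\zeta_i^2$ has norm at most $v$ and trace at most $Dv$, with $D\ge1$. Then $\mathbb E\|\sum\zeta_i\|_\infty\le C(\sqrt{v\log2D}+b\log2D)$ (Tropp, 2015, Chapter 7; Minsker, 2017).

The last two facts extend to centered Poisson sums, by approximating the Poisson count with a binomial one.

### The pilot step

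We may ignore the exponentially unlikely event that a Poisson count exceeds $n/4$. By (H.2), the eigenvalues of $\Sigma_Q$ lie in $[c,C]$. Apply Bernstein's inequality in Hilbert space (Yurinskiĭ, 1976) in each cube, and take a union bound. With probability at least $1-C/n$, for all $x$ and all cubes $Q_h$,

$$\begin{gathered}\|\widehat\mu(x)-\mu(x)\|^2\le C(\log n/n)^{\alpha/(\alpha+d)}\le\rho n^{-c},\\ \|\widehat\Gamma^x-\Gamma^x\|_2\le a:=C\rho(\log n)^\kappa,\qquad\|\widehat\Sigma_Q-\Sigma_Q\|_\infty\le\rho(\log n)^C.\end{gathered}\tag{4}$$

Since $\widehat\Theta_q$ is bounded, we condition on a first part satisfying (4). Note that $a/\ell\le n^{-c}$ and $\ell\le2$. As $\operatorname{tr}\Gamma^x\le1$, the rank $r$ of $\Pi$ is at most $\bar r=4/\ell$ in cases A and B.

**Lemma 1** *(a) $|\lambda_{j'}(\Pi\Gamma^x\Pi)-\lambda_j(x)|\le8a^2/\ell\le\rho/K$.*

*(b) $\|A_h-\Pi\Gamma^x\Pi\|_2\le Ch^\alpha$.*

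*(c) Let $u$ be a real function of $(X,\xi)$ that vanishes for $X\notin Q_h$, with $|u|\le CKh^{-d}$ and $\mathbb Eu^2\le Ch^{-d}$. The Poisson sum $Z=n_0^{-1}\sum u_iV_i-\mathbb E[uV]$ satisfies*

$$\mathbb E\|Z\|_2^2\le C/(nh^d),\qquad\mathbb E\|Z\|_\infty\le C\sigma_h\sqrt{\log K}.$$

*For every seminorm $\mathcal N\le\Omega\|\cdot\|_2$ and $t>0$,*

$$P\big(\mathcal N(Z)>2\mathbb E\mathcal N(Z)+C\Omega\sigma_h(\sqrt t+n^{-c}t)\big)\le e^{-t}.$$

*Proof.* (a) Since $\Pi$ commutes with $\widehat\Gamma^x$, the off-diagonal block of $\Gamma^x$ has norm at most $a$. Hence $\Gamma^x$ lies, in the operator order, between the two operators

$$(\Pi\Gamma^x\Pi\pm8a^2/\ell)\oplus(\Pi^\perp\Gamma^x\Pi^\perp\pm\ell/8).$$

The second block has $j-j'$ eigenvalues above $7\ell/4$. The rest of its spectrum is below $3\ell/4$, and is empty in case C. The $j'$th eigenvalue of the first block is below $5\ell/4$, and is above $3\ell/4$ in cases A and B. It is therefore the $j$th eigenvalue of the direct sum, which gives (a).

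(b) Let $P$ be the Taylor polynomial at $x$ of $y\mapsto\Pi(\Gamma^y-\widehat\Gamma^x)\Pi$. On $Q_h$ we have $\|P\|_2\le n^{-c}$, and $\mathbb E[V|X=y]=P(y)+O(h^\alpha)$ by (4). Weights built with $\Sigma_Q$ would reproduce $P(x)$ exactly. Using $\widehat\Sigma_Q$ adds an error of order $\rho(\log n)^Cn^{-c}=o(h^\alpha)$. Since $\mathbb E|w_h(X)|\le C$, (b) follows.

(c) For $X\in Q_h$, the operator $\mathbb E[\Pi U\otimes\Pi U|X]$ has norm at most $3\tau$. Also $\|U\|\le2$ and $\|\widehat A\|_2^2\le C\tau$. For self-adjoint $B$ we have $\langle B\Pi U,\Pi U\rangle^2\le4\|B\Pi U\|^2$. Thus

$$\|V\|_2\le C,\qquad\mathbb E[\langle B,V\rangle^2|X]\le C\tau\|B\|_2^2,\qquad\|\mathbb E[V^2|X]\|_\infty\le C\tau .$$

The first bound gives the estimate of $\mathbb E\|Z\|_2^2$. It also shows that each summand has Hilbert-Schmidt norm at most $CK/(nh^d)\le\sigma_hn^{-c}$. Now apply (F3) with $D=C/\tau$, and (F2). ∎

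### Estimating an entire function

In cases A and B, call an entire function $G$ *admissible* if it is real on real arguments and, for all real symmetric $A_s,B_s$,

$$|G(A_1+\mathrm iB_1,\dots,A_S+\mathrm iB_S)|\le\Lambda\exp\sum_{s=1}^S\mathcal N_s(B_s).$$

Here $S$ is bounded, the seminorms satisfy $\mathcal N_s\le\min(\Omega_s\|\cdot\|_2,\Omega_s'\|\cdot\|_\infty)$, and

$$\Omega_s\sigma_{h_s}\le\sqrt K,\qquad\Omega_s'\sigma_{h_s}\le K^{9/10},\qquad\Lambda\le\rho\exp(K^{9/10}).\tag{5}$$

Write $\bar A=A_{g_J}$ and $\lambda=\lambda_{j'}(\bar A)$. By Lemma 1,

$$|\lambda-\lambda_j(x)|\le C\rho/K.\tag{6}$$

**Lemma 2** *If $G$ is admissible, the statistic (3) satisfies*

$$|\mathbb E\widehat G-G(A_{h_1},\dots,A_{h_{S-1}},\bar A)|\le\rho/K,\qquad\mathbb E\widehat G^2\le\rho^2e^{CK}.$$

*Proof.* Fix $z$, and let $\mathbf A^*$ be the argument of $G$ in (3). Since $\mathbb Ee^{\xi y}=1+y$, the exponential formula for Poisson sums gives $\mathbb Ee^{f(\mathbf A^*)}=e^{f(\mathbb E\mathbf A^*)}$ for every complex linear form $f$. Differentiating in $f$ shows that $\mathbb EP(\mathbf A^*)=P(\mathbb E\mathbf A^*)$ for every polynomial $P$. This extends to $G$ by dominated convergence, because $G$ has exponential type and $\mathbf A^*$ has all exponential moments. With $D_\nu=A_{g_\nu}-A_{g_{\nu-1}}$, we obtain

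$$\mathbb EG(\mathbf A^*)=F(z):=G\Big(A_{h_1},\dots,A_{h_{S-1}},A_{g_0}+\sum_\nu z_\nu D_\nu\Big).$$

By Cauchy's formula, $\mathbb E\widehat G$ is the value at $(1,\dots,1)$ of the Taylor polynomial of $F$ at zero, of degree less than $k_\nu$ in $z_\nu$.

The function $F$ is bounded by $\Lambda$ on $\mathbb R^J$. By Lemma 1(b) and $\Omega_Sh_S^\alpha\le K$, its type in $z_\nu$ is at most $T_\nu=CK2^{-\nu\alpha}$. For $C_1$ large,

$$T_\nu^{k_\nu}/k_\nu!\le e^{-k_\nu}\le\exp(-2K^{9/10}).$$

In each variable, write the Taylor polynomial as the function minus its integral remainder, and expand the product. Bounding the mixed derivatives by (F1), we find

$$|\mathbb E\widehat G-F(1,\dots,1)|\le\Lambda\Big\{\prod_\nu\big(1+T_\nu^{k_\nu}/k_\nu!\big)-1\Big\}\le\rho/K .$$

We turn to the second moment. The last factor in (3) has modulus at most $\exp(d\sum_\nu\nu k_\nu)\le e^{CK}$. On the torus, $|w^z|\le CJh_S^{-d}$ and

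$$(\mathbb E|w^z(X)|^2)^{1/2}\le Ch_S^{-d/2}\sum_{\nu\ge0}2^{-\nu d/2}.$$

Lemma 1(c) therefore applies to the imaginary part $B_s$ of each component of $\mathbf A^*$. We have $\mathbb EB_s=0$ for $s<S$, and $\mathcal N_S(\mathbb EB_S)\le\sum_\nu T_\nu\le CK$. By (5), $\mathbb E\mathcal N_s(B_s-\mathbb EB_s)\le CK$. Hence, with probability at least $1-e^{-t}$,

$$\mathcal N_s(B_s)\le CK+C\sqrt K(\sqrt t+n^{-c}t)\le CK+t/(4S).$$

Thus $\mathbb Ee^{2S\mathcal N_s(B_s)}\le e^{CK}$, and Hölder's inequality concludes. ∎

### Counting eigenvalues with entire functions

Fix a small $\theta\in(0,1/4)$. Let $\chi$ have a density proportional to $(\sin(y/k)/y)^k$, with $k$ even and so large that $P(|\chi|>y)\le Cy^{-1/\theta}$. Let $\chi_1,\dots,\chi_r$ be independent copies. For a real symmetric $r\times r$ matrix $A$, put

$$\Psi_{p,\omega,t}(A)=\mathbb E\,p\big(\#\{i:\lambda_i(A)+\chi_i/\omega>t\}\big).$$

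**Lemma 3** *(a) Let $0\le u<v\le m$ and $0<\eta\le1$. There is a polynomial $p:[0,m]\to[0,1]$ with $p\ge1-\eta$ on $[0,u]$ and $p\le\eta$ on $[v,m]$, of degree at most $C\sqrt m\log(2/\eta)/(\sqrt v-\sqrt u)$.*

*(b) If $p$ has degree at most $M$, then $\Psi_{p,\omega,t}$ extends to an entire function, and*

$$|\Psi_{p,\omega,t}(A+\mathrm iB)|\le\max_{0\le k\le r}|p(k)|\;e^{\omega\|B\|_{(M)}}.$$

*Proof.* (a) Consider the even trapezoid equal to $5/6$ for $|y|\le\sqrt u$ and to $1/6$ for $|y|\ge\sqrt v$. By Jackson's theorem, it is within $1/6$ on $[-\sqrt m,\sqrt m]$ of a polynomial in $y^2$ of degree at most $C\sqrt m/(\sqrt v-\sqrt u)$. Compose this with the polynomial that gives the probability of a majority of heads in $C\log(2/\eta)$ tosses.

(b) The function $\Phi(y)=P(y+\chi/\omega>t)$ is entire of type $\omega$, so $|\Phi(y)|\le e^{\omega|\operatorname{Im}y|}$ by (F1). Expand $p$ in binomial coefficients. This writes $\Psi_{p,\omega,t}(A)$ as a combination of the elementary symmetric functions, of orders at most $M$, of the eigenvalues of $\Phi(A)$. Up to sign, these are coefficients of the characteristic polynomial of $\Phi(A)$, so they are entire in $A$.

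In a Schur basis of $A+\mathrm iB$, the imaginary parts of the eigenvalues are the diagonal entries of $B$. The moduli of any $M$ of them sum to at most $\|B\|_{(M)}$. This proves the bound with some finite constant in front. Applying (F1) to $z\mapsto\Psi_{p,\omega,t}(A+zB)$ gives the stated constant. ∎

### Proof of the upper bounds in Theorems 1 and 2

Put $\psi=\rho K^{\kappa-1}$ for Theorem 1. For Theorem 2, put $\psi=\rho K^{-(2+\kappa)/3+\delta}$, where we may assume $\delta\le\kappa/3$. We shall show that

$$|\mathbb E\widehat\lambda_j(x)-\lambda_j(x)|\le C\psi,\qquad\mathbb E(\widehat\lambda_j(x)-\lambda_j(x))^2\le\rho^2e^{CK}.\tag{7}$$

**Case A.** Take $S=1$ and $\varepsilon=C_2\bar r^{1/4+\theta}h_1^\alpha/K$, with $C_2$ large. By (4) and (6), the interval $[\ell-2a,\ell+2a]$ contains $\lambda$. Given a matrix $A$, we shrink this interval at random.

At step $s$ the interval has length $b_s=4a(2/3)^s$, and we stop as soon as $b_s\le\varepsilon$. Otherwise, let $t$ be its midpoint and put $\eta_s=(\varepsilon/b_s)^2$. Take $p_s$ from Lemma 3(a) with parameters $(j'-1,j',\bar r,\eta_s)$. Its degree is $M_s\le C\sqrt{\bar r}\log(2/\eta_s)$. Take $\omega_s=C(\bar r/\eta_s)^\theta/b_s$, so that

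$$P\big(\max_i|\chi_i|>\omega_sb_s/6\big)\le\eta_s .$$

Keep the lower two thirds of the interval with probability $\Psi_{p_s,\omega_s,t}(A)$, and the upper two thirds otherwise. Define $G(A)$ as the expected final midpoint minus $\ell$.

For $A=\bar A$, the point $\lambda$ is discarded at step $s$ with probability at most $2\eta_s$. If this happens, the final error is at most $b_s$. Therefore

$$|\ell+G(\bar A)-\lambda|\le\varepsilon+2\sum_s\eta_sb_s\le7\varepsilon .$$

The function $G$ is a finite combination of products with one factor $\Psi$ or $1-\Psi$ per step. It is bounded by $2a$ on real matrices. Lemma 3(b) and (F1) give

$$|G(A+\mathrm iB)|\le2a\exp\sum_s\omega_s\|B\|_{(M_s)} .$$

Now $\|B\|_{(M)}\le\min(\sqrt M\|B\|_2,M\|B\|_\infty)$. The resulting sums over $s$ are dominated by their last terms, so we may take

$$\Omega_1=C\bar r^{1/4+\theta}/\varepsilon,\qquad\Omega_1'=C\bar r^{1/2+\theta}/\varepsilon .$$

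For $C_2$ large, $\Omega_1\sigma_{h_1}\le\sqrt K$ and $\Omega_1'\sigma_{h_1}\le C\bar r^{1/4}\sqrt K\le CK^{5/6}$. Thus $G$ is admissible.

Set $\widehat\lambda_j(x)=\ell+\widehat G$. By Lemma 2 and (6), it remains to compare $\psi$ with

$$\varepsilon\le C\rho K^{\kappa-1}\ell^{\,\kappa-1/4-\theta}.$$

If $\alpha>d/2$, then $\kappa>1/4$ and we take $\theta\le\kappa-1/4$. On $\mathcal P_*$, only case A occurs and $\ell\ge\lambda_*/2$. If $\alpha\le d/2$, we use $\ell\ge K^{-4/3}$ and take $\theta\le3\delta/4$. Each time $\varepsilon\le C\psi$, and (7) follows.

**Case B.** The dimension is now too large for a single count. We use coarser bandwidths to check that few eigenvalues exceed the threshold.

*Construction.* Put $\varepsilon=\rho K^{-\gamma}$, where $\gamma=3/4$ if $\kappa>1/4$ and $\gamma=(2+\kappa)/3-\delta$ otherwise. Then

$$\varepsilon\le\psi,\qquad2/3\le\gamma\le3/4,\qquad3\gamma<2+\kappa.\tag{8}$$

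Let $S=\lceil1/\theta\rceil$ and $h_s^\alpha=\rho K^{-s\kappa/(3S)}$ for $0\le s\le S$. Consider the matrices

$$A_0=\widetilde A(w_{h_0}),\qquad A_s=A_{h_s}\quad(0<s<S),\qquad A_S=\bar A.$$

Apply Lemma 1(b), and Lemma 1(c) with $\mathcal N=\|\cdot\|_2$ and $t=\log n$. For some $C\ge1$, with probability at least $1-1/n$,

$$\|A_s-\bar A\|_2\le R_s:=Ch_s^\alpha\qquad(0\le s<S).\tag{9}$$

Put $m_s=q+\lceil R_s^2/\varepsilon^2\rceil$. By (8), $K\le m_s\le CK^{3/2}$.

We choose polynomials $p_S,\dots,p_1$ from Lemma 3(a), in this order, and call their degrees $M_s$. The parameters $(u,v,m)$ are $(j'-1,j',7m_{S-1})$ for $p_S$, and $(2m_s,4m_s,7m_{s-1})$ for $s<S$. The accuracies are

$$\eta_s=K^{-1}(4r)^{-(M_{s+1}+\dots+M_S)}.$$

Chebyshev's growth inequality gives $|p_s|\le(4r)^{M_s}$ on $[0,r]$. Since $r\le4K^{2/\kappa}$, downward induction on $s$ gives

$$M_s\le\sqrt{m_{s-1}}(\log K)^C\le K^{4/5},\qquad\prod_{s=1}^S(4r)^{M_s}\le\exp(K^{4/5}).\tag{10}$$

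Let $p_0$ be the indicator of $[0,2m_0]$. It need not be a polynomial, because $A_0$ is observed. Choose $\omega=C(\bar rK)^\theta/\varepsilon$ so that $rP(|\chi|>\omega\varepsilon)\le1/K$. With $t_s=t-4(S-s)\varepsilon$, define

$$\Xi_t=\prod_{s=0}^S\Psi_{p_s,\omega,t_s}(A_s)=\mathbb E\prod_{s=0}^Sp_s(N_s).$$

Here $N_s=\#\{i:\lambda_i(A_s)+\chi_{s,i}/\omega>t_s\}$, and the expectation is over independent copies $\chi_{s,i}$ of $\chi$.

*Accuracy.* We claim that under (9),

$$|\Xi_t-1\{\lambda\le t\}|\le C/K+C\,1\{|t-\lambda|\le(4S+2)\varepsilon\}.\tag{11}$$

Call $\chi_{s,i}$ exceptional if $|\chi_{s,i}|>\omega\varepsilon$. The probability that some stage has more than $K$ exceptional variables is at most $(S+1)K^{-K}$. By (10), this event contributes less than $1/K$ to $\Xi_t$, so we exclude it.

Consider an index counted in $N_{s+1}$ but not in $N_s$, neither of whose two variables is exceptional. It satisfies $\lambda_i(A_{s+1})-\lambda_i(A_s)>2\varepsilon$. By (9) and the Hoffman-Wielandt inequality, there are at most $m_s$ such indices. Hence

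$$N_{s+1}\le N_s+2K+m_s\le N_s+3m_s .$$

There are now three possibilities.

- If $N_0>2m_0$, the product $\prod_s p_s(N_s)$ vanishes.
- Otherwise, if $N_s\le4m_s$ for all $s<S$, then $N_s\le7m_{s-1}$ for all $s\ge1$, and every factor lies in $[0,1]$.
- Otherwise, let $s<S$ be the first index with $N_s>4m_s$. Then $N_s\le7m_{s-1}$, so $0\le p_s(N_s)\le\eta_s$, and the earlier factors lie in $[0,1]$. By the choice of $\eta_s$, the product has modulus at most $1/K$.

So the product has modulus at most one, and at most $1/K$ whenever $N_S\ge j'$.

With probability at least $1-(S+1)/K$, no variable is exceptional. In that event, $\lambda>t+\varepsilon$ implies $N_S\ge j'$. If instead $\lambda<t-(4S+2)\varepsilon$, then $N_S<j'$. Moreover, every $i\ge j'$ counted in $N_s$ then has $\lambda_i(A_s)-\lambda_i(\bar A)>\varepsilon$, so $N_s\le m_s$ for $s<S$. All factors then lie in $[1-1/K,1]$. This proves (11).

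Let $I$ be the interval with center $\lambda_{j'}(A_0)$ and radius $R_0$. Put $G=\int_I(1-\Xi_t)\,dt$, regarded as a function of $A_1,\dots,A_S$. Under (9) we have $\lambda\in I$, and (11) gives $|\min I+G-\lambda|\le C\varepsilon$.

*Admissibility.* By Lemma 3(b) and (10), we may take $\Omega_s=\omega\sqrt{M_s}$, $\Omega_s'=\omega M_s$ and $\Lambda=C\rho\exp(K^{4/5})$, whatever the value of $A_0$. Write $h_s^\alpha=\rho u$, with $K^{-\kappa/3}\le u\le1$. Then

$$\Omega_s^2\le\rho^{-2}K^{3\gamma+O(\theta)}u,\qquad\sigma_{h_s}^2=\rho^2K^{-4/3}u^{2-1/\kappa},$$

where the constant in $O(\theta)$ depends only on $\kappa$. The product is largest at an endpoint of the range of $u$. By (8), for small $\theta$,

$$\Omega_s^2\sigma_{h_s}^2\le K^{O(\theta)}\max\big(K^{3\gamma-4/3},K^{3\gamma-1-\kappa}\big)\le K .$$

Also $\Omega_s'\sigma_{h_s}\le\sqrt{M_sK}\le K^{9/10}$, so $G$ is admissible.

Set $\widehat\lambda_j(x)=\min I+\widehat G$, and apply Lemma 2 conditionally on $A_0$. Since $\mathbb E\|A_0-\bar A\|_2^2\le C\rho^2$, the second bound in (7) holds. By the Cauchy-Schwarz inequality, the failure of (9) adds at most $n^{-1/2}\rho e^{CK}$ to the bias. For small $c_0$ this is below $\rho/K$, and the first bound follows.

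**Case C.** Take $h^\alpha=\rho/K$ and $\widehat\lambda_j(x)=\lambda_{j'}(\widetilde A(w_h))$. Here $\sigma_h=\rho K^{-1-1/(2\kappa)}$. By Lemma 1, the bias is at most $C\rho/K$ and the mean squared error is at most $\rho^2K^C$. So (7) holds.

**Integration.** Let $\bar h^\alpha=\rho K$. Given the first part, $\widehat\lambda_j(x)$ depends only on the Poisson observations that fall in $Q_{\bar h}$. Distinct cubes thus contribute independently, and (7) gives

$$\operatorname{Var}\int\widehat\lambda_j\,dP_X\le C\bar h^d\rho^2e^{CK}\le\rho^2n^{-c}$$

for small $c_0$. Replacing $P_X$ by the empirical law of the fourth part adds an expected error of order $n^{-1/2}$. Hence $\mathbb E|\widehat\Theta_q-\Theta_q|\le C\psi$. In Theorem 2 the constant is absorbed by decreasing $\delta$. Averaging over the auxiliary randomization does not increase the risk. ∎

### Proof of the lower bounds in Theorems 1 and 2

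Let $e(K,r)$ be the error of best uniform approximation of $|u|_\infty=\max_i|u_i|$ on the Euclidean unit ball of $\mathbb R^r$, by polynomials of degree at most $K$. Bernstein's theorem on the absolute value gives $e(K,1)\ge c/K$.

**Lemma 4** *Let $0<\delta<1$ and $r=\lceil K^{4/3}\rceil$. Then $e(K,r)\ge K^{-2/3-\delta}$ for large $K$.*

*Proof.* Suppose that a polynomial $P$ has a smaller error. Put $\varepsilon=K^{-2/3-\delta/2}$, so that this error is $o(\varepsilon)$, and fix an integer $m\ge16/\delta$. Let $\pi_1$ and $\pi_0$ put mass $2^{1-m}\binom mk$ at $k\varepsilon$, for $m-k$ even and odd respectively, $0\le k\le m$. Their difference is $2^{1-m}$ times an $m$th finite difference. The cube $[0,m\varepsilon]^r$ lies in the ball of radius $1/2$.

For $y\in\{0,1\}^r$, define

$$f(y)=\varepsilon^{-1}\int P\,d\pi_{y_1}\cdots d\pi_{y_r}=\sum_If_I\prod_{i\in I}y_i .$$

Then $|f|\le m+1$ and $f(0)\le m-1+o(1)$. Among $r-1$ draws from $\pi_0$, one equals $(m-1)\varepsilon$ with probability tending to one. Hence $f(y)\ge m-1+2^{1-m}-o(1)$ when $y$ has exactly one nonzero coordinate.

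We next bound the coefficients. Apply Bernstein's growth bound for polynomials to the segment of half-length $1/4$ through $u$ in the direction $v$. It gives $|P(u+\mathrm iv)|\le2e^{4K|v|_2}$ for $|u|_2\le3/4$.

Let $s=|I|\ge1$. If $ms>K$, then $f_I=0$. Otherwise, bound $\prod_{i\in I}\partial_i^mP$ by Cauchy's inequality on a polydisc of radius $\sqrt s/K$ in the coordinates of $I$. Its Euclidean radius is $s/K\le1/4$, and we obtain

$$|f_I|\le2\varepsilon^{-1}\big\{m!\,e^4(K\varepsilon/\sqrt s)^m\big\}^s .$$

For $s>M:=K^{2/3-\delta/2}$, the expression in braces is at most $CK^{-4}$. There are at most $r^s$ sets of size $s$, so $\sum_{|I|>M}|f_I|=o(1)$.

Drop these terms and average over permutations of the coordinates. We get a univariate polynomial $g$ of degree at most $M$, with $|g|\le m+2$ on $\{0,\dots,r\}$ and $g(1)-g(0)\ge2^{-m}$. Let $D=\max_{[0,r]}|g'|\ge2^{-m}$. As in Nisan & Szegedy (1994), Markov's inequality gives $D\le2M^2(m+2+D)/r$. This is impossible, since $M^2/r\to0$. ∎

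*The laws.* Take now $K=\lceil\log n\rceil$, and $r=1$ or $r=\lceil K^{4/3}\rceil$. Let $X$ be uniform. Partition $[0,1]^d$ into cubes $Q$ with side $h\asymp(K/(nr))^{1/(2\alpha+d)}$ and corners $x_Q$. Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)^d$. For vectors $u_Q$ in the unit ball of $\mathbb R^r$, put

$$f(x)=R\sum_Qu_Q\,\varphi\big((x-x_Q)/h\big),\qquad R=c_3h^\alpha,$$

with $c_3$ small. Take orthonormal functions $e_i^+,e_i^-$ for $i\le r$, and $e_k'$ for $k<q$. Given $X=x$, select

- $e_i^\pm$ with probability $1/(4qr)\pm f_i(x)$,
- each $e_k'$ with probability $1/(2q)$,
- zero with the remaining probability.

Let $Y$ be the selected function times an independent random sign. Then $\mu=0$, and the eigenvalues of $\Gamma^x$ are the probabilities of the nonzero selections. For small $c_3$ the law belongs to $\mathcal P$, and to $\mathcal P_*$ when $r=1$. Moreover,

$$\Theta_q=\text{constant}+Rh^d\Big(\int\varphi\Big)\sum_Q|u_Q|_\infty .$$

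*The priors.* By the Hahn-Banach and Riesz theorems, there are two probability measures on the unit ball with equal moments up to order $K$, whose means of $|u|_\infty$ differ by $2e(K,r)$. Draw the $u_Q$ independently from one or the other. The two prior means of $\Theta_q$ differ by $cR\,e(K,r)$. The prior standard deviations are $O(Rh^{d/2})$, which is negligible in comparison.

*Distance between the mixtures.* Condition on the cube of each observation. The cubes then carry independent data. For one observation in a cube, take likelihood ratios with respect to $f=0$. Those associated with $u$ and $u'$ have inner product $1+v\langle u,u'\rangle$, where $v=8qrR^2\int\varphi^2$.

By moment matching, in a cube with $N$ observations the squared $L^2$ distance between the two mixed likelihood ratios is at most $4\sum_{k>K}\binom Nkv^k$. We have $\mathbb E\binom Nk\le(nh^d)^k/k!$, and $nh^dv\le e^{-3}K$ for small $c_3$. The total variation distance between the two mixtures is therefore at most

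$$h^{-d}\Big(\sum_{k>K}\frac{(nh^dv)^k}{k!}\Big)^{1/2}\le h^{-d}e^{-K}\to0 .$$

An estimator with risk below a small multiple of $R\,e(K,r)$ would distinguish these mixtures. Hence the minimax risk is at least

$$c\,\big(K/(nr)\big)^\kappa e(K,r).$$

The choice $r=1$ gives the lower bounds of Theorem 1. The other choice, with Lemma 4, gives that of Theorem 2.

*The gain.* The term $\sum_{j>q}\lambda_j(\Gamma)$ in (2) is the trace of $\Gamma$ minus its $q$ largest eigenvalues. The empirical covariance estimates it with risk $O(n^{-1/2})$. By (4), an average of $\|U_i\|^2$ over the fourth part estimates $\mathbb E\|Y-\mu(X)\|^2$ with risk $O(\rho n^{-c})$. So the minimax risks for $\Delta_q$ and $\Theta_q$ differ by $O(\rho n^{-c})$, which completes both theorems. ∎

### Proof of Corollary 1

With independent random signs $s_1,s_2$ and orthonormal functions $e_1,e_2$, put

$$Y=s_1\sqrt{(1+Z)/2}\;e_1+s_2\sqrt{(1-Z)/2}\;e_2 .$$

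Then $\mu=0$ and $\lambda_1(x)=(1+|m(x)|)/2\ge1/2$, so Theorem 1 on $\mathcal P_*$ gives the upper bound. For the lower bound, use the laws above with $q=r=1$. Let $Z=\pm1$ when $e_1^\pm$ is selected, and $Z=0$ otherwise. Then $m=2f$, and the same two priors apply. ∎

### Proof of Proposition 1

Use the same laws with $r=1$, $u_Q=\pm1$ and $h\asymp n^{-1/(2\alpha+d)}$. Let $\widehat P(x)$ project on the directions of the fitted subspace. Since $\mu=0$, the excess error at $x$ is at least

$$\sum_{j\le q}\lambda_j(x)-\operatorname{tr}\big(\widehat P(x)\Gamma^x\big)\ge0 .$$

For $x\in Q$ and any fixed projector of rank $q$, the values of this expression at $u_Q=1$ and $u_Q=-1$ sum to at least $2|f(x)|$. Changing one sign moves the law of the sample by at most $CnR^2h^d$ in squared Hellinger distance, which is small with $c_3$. Averaging over all signs, as in Assouad's lemma, bounds the expected excess from below by $c\int|f|\ge cn^{-\kappa}$. ∎
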